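\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Neural network-based CUSUM with optimal detection delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

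\begin{document}
\maketitle

\begin{abstract}
When the post-change distribution is unknown, a neural network can supply the increments of a CUSUM procedure. Gong, Lee, Cheng and Xie bounded the delay of such a procedure, NN-CUSUM, through the maximum mean discrepancy (MMD) of the neural tangent kernel. Their bound covers a linearized loss and a change at time zero, and it does not control false alarms. We study a version of NN-CUSUM that is trained by one pass of stochastic gradient descent on the logistic loss and scores each sample before training on it. At threshold $b$ its average run length is at least $e^b$ for every pre-change distribution. We prove a non-asymptotic bound on its worst-case delay, which has two consequences. First, a two-layer network attains Lorden's optimal delay $(1+o(1))b/\KL$ for every pair of distributions on a compact set. Second, the delay is $O((\|\Sigma\|_F\sqrt b+\|\Sigma\|b)/\MMD^2)$, where $\Sigma$ bounds the covariance of the tangent features. In high dimension this is smaller than the known order $b/\MMD^2$ by a power of the dimension. We also determine the minimax delay for small changes, with its exact leading constant, for every smooth network and every pre-change distribution, and we show that NN-CUSUM attains it.
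\end{abstract}

\section{Introduction}

An online change-point detector should stop soon after the distribution of a data stream moves from $f_0$ to $f_1$, and it should rarely stop before. If both distributions are known and the average run length (ARL) must be at least $A$, the smallest worst-case delay is $(1+o(1))\log A/\KL(f_1\|f_0)$, and CUSUM attains it \cite{lorden71}. With high-dimensional data, $f_1$ is seldom known and $f_0$ is often available only through reference samples. The increments must then be learned from the stream, and the question is how much delay the learning costs.

Gong, Lee, Cheng and Xie \cite{gong} proposed NN-CUSUM, in which a neural network is trained to separate recent data from reference data. Their main result \cite[Theorem 4.5]{gong} bounds the expected detection delay (EDD) for a change at time zero:
\begin{equation}\label{eq:old}
\E_1[\tau]\le \frac{b}{\MMD^2(f_1,f_0)-2C_K\gamma-D}+O(1).
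\end{equation}
Here $b$ is the threshold, $D$ is a drift, $2C_K\gamma$ is a linearization error, and the MMD is that of the neural tangent kernel (NTK). Time is counted in windows, and the proof takes each window to have order $\MMD^{-4}$ samples. They prove no ARL bound. They suggest that the logistic loss could give the delay $b/\KL$, but their analysis does not extend to that loss.

Other methods address parts of this question. Predictable estimates can be inserted into a likelihood ratio, and online regret bounds then control the delay in parametric families \cite{lordenpollak,cao}. Density estimates give first-order optimal procedures when the density $f_0$ is known and $f_1$ can be estimated at a polynomial rate \cite{liang,halme}. Conformal martingales give first-order optimal distribution-free detection of late changes \cite{bhatt}. Contrastive detectors have been analyzed through empirical risk minimizers \cite{puchkin}. Classifier scores normalized by reference samples approach the growth rate $\KL$ if the classifier is good \cite{dombowsky,forre,slice}. The learning guarantee in \cite{forre} uses offline samples from both distributions and leaves the optimization error as a term in the bound.

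For kernel methods, ARL and EDD approximations for variance-normalized statistics are given in \cite{scanb,weixie}. Non-asymptotic results for betting tests \cite{shekhar} and for random-feature detectors \cite{kalinke} have order $1/\MMD^2$ times logarithmic factors. This order is essentially optimal in the worst case over all distributions. For a given distribution one can hope for more. In fixed-sample mean testing the Frobenius and operator norms of the covariance set the rate \cite{ingster,blanchard}, and the corresponding $\sqrt d$ effect is known for online detection of a Gaussian mean shift \cite{chen}.

In this paper we keep the smoothness assumptions and the window-by-window training used in the theory of \cite{gong}. We change the increment to the logistic score accumulated during training. Our main result, Theorem~\ref{thm:main}, bounds the ARL and the worst-case delay of this procedure. It yields Lorden's constant $1/\KL$ without any regularity of $f_0$ or $f_1$ (Corollary~\ref{cor:kl}). It also replaces $b/\MMD^2$ by a bound that depends on the NTK spectrum (Corollary~\ref{cor:mmd}). Theorem~\ref{thm:minimax} identifies the best possible bound in terms of the MMD for small changes, including its constant. The main new tool is an analysis of stochastic gradient descent (SGD) against a comparator that moves with the gradient noise. It shows that the network can detect a change well before the usual regret bound says that it has learned anything.

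\section{Preliminaries}

The observations $x_1,x_2,\ldots\in\calX\subset\R^d$ are independent. They have law $f_0$ up to an unknown time $k\ge0$ and law $f_1$ afterwards. As in \cite{gong}, reference data are plentiful. With each $x_i=x_i^0$ we draw $q\ge1$ fresh independent samples from $f_0$, and we write $Z_i=(x_i^0,x_i^1,\ldots,x_i^q)$ and $\calF_i=\sigma(Z_1,\ldots,Z_i)$. The symbols $\E_0$, $\E_1$ and $\E^{(k)}$ refer to no change, a change at $0$, and a change at $k$. Time is always counted in observations. We use
\[
\ARL(\tau)=\E_0[\tau],\qquad
\WADD(\tau)=\sup_{k\ge0}\operatorname*{ess\,sup}\E^{(k)}[(\tau-k)^+\mid\calF_k].
\]
The second quantity is Lorden's worst-case delay, and it dominates $\E_1[\tau]$.

Let $\varphi(x,\theta)$, $\theta\in\R^p$, be a network with initial parameter $\theta_0$. We assume throughout that, for all $x\in\calX$ and on the ball $\|\theta-\theta_0\|\le1$,
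\begin{equation}\label{eq:smooth}
\|\nabla_\theta\varphi(x,\theta)\|^2\le B,\qquad \theta\mapsto\nabla_\theta\varphi(x,\theta)\text{ is $L$-Lipschitz}.
\end{equation}
The tangent features are $\Phi(x)=\nabla_\theta\varphi(x,\theta_0)$, and the NTK is $\ip{\Phi(x)}{\Phi(x')}$. Put $\bar\Phi=\Phi-\E_0\Phi$ and $\delta=\E_1\bar\Phi$, so that $\MMD(f_1,f_0)=\|\delta\|$. Let $\Sigma_0=\E_0[\bar\Phi\bar\Phi^\top]$, and let $\Sigma$ be any matrix with
\begin{equation}\label{eq:sigma}
\Sigma_0\preceq\Sigma,\qquad \E_1[\bar\Phi\bar\Phi^\top]\preceq\Sigma .
\end{equation}
This is no restriction, since the sum of the two matrices qualifies and has trace at most $5B$. If $f_1\le 2f_0$, we may take $\Sigma=2\Sigma_0$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|v\|_M^2=v^\top Mv$.

\section{Neural network CUSUM}

The procedure has a window length $w\ge2$, a stride $s$ that divides $w$, a training time $T>0$ and a scale $\gamma>0$. Put $m=w/s$, $n=w-1$ and $h=T/n$. Window $t\ge1$ consists of $Z_{(t-1)s+1},\ldots,Z_{(t-1)s+w}$. We describe the first window. Every other window is treated in the same way, starting again from $\theta_0$.

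\subsection{Training}

We use the rescaled network of \cite{gong}, which is also the lazy-training scaling of \cite{chizat}:
\[
g_v(x)=\gamma^{-1}\{\varphi(x,\theta_0+\gamma v)-\varphi(x,\theta_0)\},\qquad v\in\R^p.
\]
The score of a function $g$ on $Z=(x^0,\ldots,x^q)$ is
\begin{equation}\label{eq:score}
z(g;Z)=g(x^0)-\log\Big(\frac1{q+1}\sum_{j=0}^q e^{g(x^j)}\Big).
\end{equation}
It equals $\log(q+1)$ minus the logistic loss for identifying the stream sample among the $q+1$ points. This is the InfoNCE objective \cite{oord}, and $e^z$ is the soft-rank e-value \cite{ramdaswang}. Training is one pass of SGD with a constant step:
\begin{equation}\label{eq:sgd}
v_0=0,\qquad v_{i+1}=v_i+h\,\nabla_v z(g_v;Z_{i+1})\big|_{v=v_i},\qquad 0\le i<n.
\end{equation}

\subsection{Testing}

Each sample is scored just before it is used for training, so no separate test split is needed. The increment of the window is
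\begin{equation}\label{eq:eta}
\eta_1=\sum_{i=0}^{n}z(g_{v_i};Z_{i+1}).
\end{equation}

\subsection{NN-CUSUM}

Windows $t-m$ and $t$ are adjacent and disjoint. With $S_t=0$ for $t\le0$ and a threshold $b>0$, define
\begin{equation}\label{eq:cusum}
S_t=\max\{S_{t-m}+\eta_t,0\},\qquad \tau=\inf\{(t-1)s+w: S_t>b\}.
\end{equation}
There is no drift parameter. When $s=w$ this is the usual recursion. It then keeps one network, stores no past data, and evaluates $q+1$ network gradients per observation.

\section{Theoretical analysis}

We first introduce the two quantities that govern the delay. We then treat testing and training in turn and combine them. All proofs are in Appendix~\ref{app}.

\subsection{Why the procedure works}

Let $J(u)=\E_1[z(\ip{u}{\Phi};Z_1)]$. Let $\Lambda=2q\Sigma$ have eigenvalues $\mu_j$. Define
\begin{equation}\label{eq:IN}
I_T=\max_{u\in\R^p}\Big\{J(u)-\frac{\|u\|^2}{2T}\Big\},\qquad
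N_T=\sum_j\min\{T\mu_j,(T\mu_j)^2\}.
\end{equation}
The quantity $I_T$ is the information per sample that can be reached in training time $T$. It is proportional to $T\,\MMD^2$ for small $T$, and it approaches $\KL(f_1\|f_0)$ as $T$, $q$ and the width grow. The KALE divergence \cite{kale} interpolates in the same way.

The quantity $N_T$ is the loss per window due to gradient noise. The usual regret bound charges $T\tr\Lambda$ for this noise. In \eqref{eq:IN}, the eigenvalues below $1/T$ are charged only quadratically. For short training, the gain $wI_T$ is therefore linear in $T$ while the loss is quadratic. This difference is the source of the improvement in high dimension.

\subsection{Effect of test samples: false alarm control}

The first lemma uses only that each sample is scored before it is trained on. Its proof is the Shiryaev--Roberts martingale argument, as in \cite{lordenpollak,shin}.

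\begin{lemma}[ARL bound]\label{lem:arl}
For every $f_0$, and for any training rule in which $v_i$ depends only on samples already scored, $\ARL(\tau)\ge se^b$. If $K$ such procedures run in parallel and we stop at the first alarm, then $\ARL\ge e^b/K$.
\end{lemma}

\subsection{Effect of training: the gain of one-pass SGD}

Put $C_T=4LBT^2(3+BT)$. We require a long enough window and a small enough scale:
\begin{equation}\label{eq:cond}
(w-1)\min\{I_T,1\}\ge4(1+N_T),\qquad 2\sqrt B\,T\gamma\le1,\qquad C_T\gamma\le I_T/8 .
\end{equation}

\begin{lemma}[Guarantee under logistic loss]\label{lem:sgd}
Under \eqref{eq:cond},
\[
\E_1[\eta_1]\ge (w-1)I_T-N_T-wC_T\gamma\ge0.475\,wI_T,\qquad
\E_1[(\eta_1^+)^2]\le(13\,wI_T)^2 .
\]
\end{lemma}

The proof compares $v_i$ with the maximizer in \eqref{eq:IN}, shifted by the noise accumulated in the directions with $\mu_j\le1/T$. Shifted sequences are familiar from perturbed-iterate analysis \cite{mania}, and the same spectral cut appears in the analysis of SGD for least squares \cite{zou}. Here the shift also absorbs the nonlinearity of the network.

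\subsection{EDD and ARL performance}

\subsubsection{A non-asymptotic bound}

\begin{theorem}[ARL and worst-case delay of NN-CUSUM]\label{thm:main}
Under \eqref{eq:cond}, for every $b>0$ and every stride $s$ dividing $w$,
\begin{equation}\label{eq:main}
\ARL(\tau)\ge se^b,\qquad
\WADD(\tau)\le\frac{b}{I_T-(I_T+N_T)/w-C_T\gamma}+800\,w .
\end{equation}
\end{theorem}

The bound has the shape of \eqref{eq:old}, but it holds at every change time and its threshold is tied to the ARL. The constant $800$ has not been optimized. Long training gives the first corollary, and short training gives the second.

\begin{corollary}[Lorden's bound is attained]\label{cor:kl}
Let $\calX$ be compact and $\varphi(x,\theta)=M^{-1/2}\sum_{j\le M}c_j\tanh(\ip{\omega_j}{x}+\beta_j)$. Initialize from one sequence with $c_j\in\{\pm1\}$ and $(\omega_j,\beta_j)$ i.i.d.\ standard Gaussian. Take
\[
b=\log A,\qquad q=T=\lceil b^{1/4}\rceil,\qquad s=w=\lceil b^{3/4}\rceil,\qquad \gamma=1/b,
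\]
and let $M\to\infty$ at any rate as $A\to\infty$. Then $\ARL(\tau)\ge A$. For almost every initialization and all $f_0\ne f_1$,
\[
\limsup_{A\to\infty}\frac{\WADD(\tau)}{\log A}\le\frac1{\KL(f_1\|f_0)}\qquad(1/\infty=0).
\]
\end{corollary}

No parameter here depends on $f_0$ or $f_1$. By \cite{lorden71}, a procedure that knows both distributions cannot have a smaller constant.

\begin{corollary}[Delay in terms of the MMD]\label{cor:mmd}
Let $b\ge1$, $0<\Delta\le\MMD(f_1,f_0)$ and $\sigma\ge\max\{\|\Sigma\|_F\sqrt b,\|\Sigma\|b\}$. Take $q=1$, $T=b/(2\sigma)$ and $s=w=1+\lceil160\sigma/\Delta^2\rceil$. Take $\gamma$ with $2\sqrt BT\gamma\le1$ and $C_T\gamma\le T\Delta^2/80$. Then, for an absolute constant $C$,
\[
\ARL(\tau)\ge we^b,\qquad \WADD(\tau)\le C\sigma/\Delta^2 .
\]
\end{corollary}

\begin{remark}[Size of the improvement]
The choice $\sigma=5Bb$ is always allowed. It gives a delay of $O(Bb/\MMD^2)$ observations, whereas one window in \eqref{eq:old} already has order $\MMD^{-4}$. Usually $\sigma$ can be much smaller. Suppose that $f_0$ is uniform on the unit sphere, that $f_1\le2f_0$, and that $\Phi$ is $\ell$-Lipschitz in $x$. The Poincar\'e inequality gives $\|\Sigma_0\|\le\ell^2/(d-1)$, and hence $\|\Sigma_0\|_F^2\le B\ell^2/(d-1)$. For bounded $B$ and $\ell$, the delay is then smaller than $b/\MMD^2$ by a factor of order $\min\{\sqrt{bd},d\}$.
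\end{remark}

\begin{remark}[Tuning]
As in \cite{gong}, the window in Corollary~\ref{cor:mmd} depends on the size of the change. By Lemma~\ref{lem:arl}, $K$ parameter choices can run in parallel with $b=\log(KA)$. The ARL is then at least $A$, and the delay is at most the smallest of the applicable bounds.
\end{remark}

\subsubsection{The minimax delay for small changes}

We now ask for the best bound in terms of the MMD that any procedure can have. Fix the network and $f_0$, with $\Sigma_0\ne0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\Sigma_0$, and put $F=\|\Sigma_0\|_F$. Define
\begin{equation}\label{eq:Q}
\psi(T)=\frac12\sum_j\{-\log(1-T\lambda_j)-T\lambda_j\},\qquad
Q(b)=\min_{0<T<1/\lambda_1}\frac{2\{b+\psi(T)\}}{T}.
\end{equation}
Thus $Q$ is the Chernoff quantile of a centered weighted chi-square variable. As in \cite{laurent}, the inequalities $T^2F^2/4\le\psi(T)\le T^2F^2/\{4(1-T\lambda_1)\}$ give
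\begin{equation}\label{eq:Qbounds}
2\max\{F\sqrt b,\lambda_1b\}\le Q(b)\le2F\sqrt b+2\lambda_1b .
\end{equation}
Consider the alternatives and the ARL requirement
\[
\calP_\Delta=\{f_1:\MMD(f_1,f_0)\ge\Delta,\ \|f_1-f_0\|_{L^1}\le\sqrt\Delta\},\qquad A=Fe^b/\Delta^2 .
\]
The radius $\sqrt\Delta$ serves only to localize the problem. The factor $F/\Delta^2$ is its natural unit of time.

\begin{theorem}[Exact minimax constant]\label{thm:minimax}
For every $\epsilon\in(0,1)$ there is $b_0$, depending only on $\epsilon$, with the following property. For every network satisfying \eqref{eq:smooth}, every $f_0$ with $\Sigma_0\neq0$, every $b\ge b_0$ and all sufficiently small $\Delta$:
\begin{enumerate}
\item[(i)] Every stopping rule with $\ARL\ge A$, even a randomized one that knows $f_0$, has
\[\sup_{f_1\in\calP_\Delta}\WADD\ge(1-\epsilon)Q(b)/\Delta^2.\]
\item[(ii)] NN-CUSUM, with suitable parameters and with the step $h$ in \eqref{eq:sgd} replaced by deterministic matrices computed from $\Sigma_0$, has $\ARL\ge A$ and
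\[\sup_{f_1\in\calP_\Delta}\WADD\le(1+\epsilon)Q(b)/\Delta^2.\]
The numbers $q$ and $m$ depend only on $\epsilon$.
\item[(iii)] If $F^2/\lambda_1^2\ge b_0b$, then (ii) holds with the constant scalar step of \eqref{eq:sgd}.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i) and \eqref{eq:Qbounds}, the order in Corollary~\ref{cor:mmd} cannot be improved for any network or any $f_0$. Part (iii) is the high-dimensional case. There the minimax delay is $(2+o(1))\|\Sigma_0\|_F\sqrt b/\Delta^2$, and plain SGD attains the constant $2$. Informally, the leading term of \eqref{eq:eta} is then the quadratic-time MMD statistic written as a martingale (compare \cite{chatterjee}), and SGD computes it in one pass.
\end{remark}

\section{Conclusion}

NN-CUSUM with the logistic score has a distribution-free ARL guarantee. Long training gives Lorden's optimal delay, and short training gives the minimax delay in terms of the MMD. These results concern the increment \eqref{eq:eta}, and we make no optimality claim for the split-sample increment of \cite{gong}. Like the theory in \cite{gong}, our analysis restarts the network in each window and keeps it near its initialization. Delay bounds for warm starts and for feature learning are left open.

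\appendix
\section{Proofs}\label{app}

Write $\kappa=q/(q+1)$ and $z_i(v)=z(\ip v\Phi;Z_{i+1})$. Then $z_i(0)=0$, $\E_1z_i=J$ and $\nabla J(0)=\kappa\delta$. We first record some properties of the score.

For $a\in\R^p$, put $\alpha_j=\ip{a}{\bar\Phi(x^j_{i+1})}$ and $\osc(a)=\max_j\alpha_j-\min_j\alpha_j\le2\sqrt B\|a\|$. The derivative of $z_i$ in direction $a$ is $\alpha_0$ minus a softmax average of the $\alpha_j$. The second derivative is minus their softmax variance. Hence, for every $v$,
\[
|\ip a{\nabla z_i(v)}|\le\osc(a),\qquad 0\le-a^\top\nabla^2z_i(v)\,a\le\osc(a)^2/4 .
\]
The third derivative is minus a third central moment, so it is bounded as well. The $\alpha_j$ are independent, and they are centered for $j\ge1$. With $\bar\alpha$ their average, \eqref{eq:sigma} gives
\[
\E_1\osc(a)^2\le2\,\E_1\sum_j(\alpha_j-\bar\alpha)^2=2\kappa\sum_j\E_1\alpha_j^2\le\|a\|_\Lambda^2 .
\]
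Therefore $z_i$ and $J$ are concave and $2\sqrt B$-Lipschitz, and for every $v$,
\begin{equation}\label{eq:facts}
\E_1[\nabla z_i(v)\nabla z_i(v)^\top]\preceq\Lambda,\qquad -\nabla^2J(v)\preceq\Lambda/4,\qquad \E_1[z_i(v)^2]\le\|v\|_\Lambda^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:arl}]
Under $\bbP_0$ the entries of $Z_i$ are exchangeable and independent of $\calF_{i-1}$. So $\E_0[e^{z(g;Z_i)}\mid\calF_{i-1}]=1$ for every $\calF_{i-1}$-measurable $g$. For $i>(t-1)s$, let $M_i^{(t)}$ be the product of the factors $e^z$ produced up to time $i$ by the windows $t,t+m,t+2m,\ldots$. These windows supply exactly one factor per observation, so $M^{(t)}$ is a nonnegative martingale with mean one. Put $R_i=\sum_{t:(t-1)s<i}M_i^{(t)}$. Then $R_i-\lceil i/s\rceil$ is a martingale with mean zero.

If $S_t>b$, then $S_t=\eta_{t-jm}+\cdots+\eta_{t-m}+\eta_t$ for some $j\ge0$. Hence $R_\tau>e^b$. Since $\tau$ is a multiple of $s$, optional stopping gives
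\[
e^b\,\bbP_0(\tau\le i)\le\E_0R_{\tau\wedge i}\le\E_0[\tau]/s.
\]
We may assume that $\tau$ is almost surely finite, and we let $i\to\infty$. For $K$ procedures, add their processes $R_i$ and use $\lceil i/s\rceil\le i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
Write $\E=\E_1$, $I=I_T$, $N=N_T$ and $G=nI$. Since $T\|\Lambda\|\le1+N$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:conseq}
n\ge4,\qquad G\ge4,\qquad N\le G/4,\qquad h\|\Lambda\|\le\min\{I,1\}/4 .
\end{equation}
Let $u$ be the maximizer in \eqref{eq:IN}, so that $\nabla J(u)=u/T$. Concavity and $J(0)=0$ give $J(u)\ge\|u\|^2/T$. Hence
\begin{equation}\label{eq:u}
\|u\|^2\le2TI=2hG,\qquad 0\le J(u)\le2I .
\end{equation}

\emph{Step 1: linearization.} Put $R=2\sqrt BT$. View \eqref{eq:score} as a function of the $q+1$ outputs. Its gradient has $\ell^1$ norm at most $2$, and this gradient is $1$-Lipschitz from $\ell^\infty$ to $\ell^1$. By induction, each step of \eqref{eq:sgd} has length at most $2\sqrt Bh$. So $\|v_i\|\le R\le1/\gamma$ for $i\le n$, and \eqref{eq:smooth} applies throughout.

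For $\|v\|\le R$ we have $\|\nabla_vg_v-\Phi\|\le L\gamma R$ and $|g_v-\ip v\Phi|\le L\gamma R^2/2$. Replacing $g_v$ by $\ip v\Phi$ therefore changes the score by at most $\varepsilon_0=L\gamma R^2$. It changes the gradient of the score by at most
\[
\varepsilon_1=2L\gamma R+\sqrt B\,L\gamma R^2/2=L\gamma R(2+BT).
\]
With $\varepsilon_2=R\varepsilon_1$ we have $\varepsilon_0+\varepsilon_2=C_T\gamma$. The update can now be written as
\[
v_{i+1}=\hat v_i+h\xi_i+h\zeta_i,\qquad \hat v_i=v_i+h\nabla J(v_i),\qquad \xi_i=\nabla z_i(v_i)-\nabla J(v_i).
\]
Here $\|\zeta_i\|\le\varepsilon_1$, $\E[\xi_i\mid\calF_i]=0$ and $\E[\xi_i\xi_i^\top\mid\calF_i]\preceq\Lambda$.

\emph{Step 2: the moving comparator.} Let $\Pi$ project onto the eigenvectors of $\Lambda$ with $T\mu_j>1$, and let $\Pi^\perp=\Id-\Pi$. Then $N=N_1+N_2$, where $N_1=T\tr(\Pi\Lambda)$ and $N_2=T^2\tr(\Pi^\perp\Lambda^2)$. Define the $\calF_i$-measurable vectors
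\[
W_i=h\sum_{j<i}\Pi^\perp\xi_j,\qquad U_i=h\sum_{j<i}\zeta_j,\qquad u_i=u+W_i+U_i,\qquad y_i=v_i-u_i .
\]
For $i\le n$ we have $\E W_i=0$, $\E\|W_i\|_\Lambda^2\le N_2/n$ and $2\sqrt B\|U_i\|\le\varepsilon_2$. By \eqref{eq:facts},
\begin{equation}\label{eq:comp}
\E J(u_i)\ge J(u)-N_2/(8n)-\varepsilon_2 .
\end{equation}
Since $h\|\Lambda\|\le1$, we have $J(\hat v_i)\ge J(v_i)+h\|\nabla J(v_i)\|^2/2$. Together with concavity, this gives
\begin{align*}
\|\hat v_i-u_i\|^2&=\|y_i\|^2+2h\ip{\nabla J(v_i)}{v_i-u_i}+h^2\|\nabla J(v_i)\|^2\\
&\le\|y_i\|^2+2h\{J(\hat v_i)-J(u_i)\}.
\end{align*}
By construction $y_{i+1}=\hat v_i-u_i+h\Pi\xi_i$. The last term is conditionally centered, and its second moment is at most $hN_1/n$. With $r_i^2=\E\|y_i\|^2$ and \eqref{eq:comp}, we obtain
\begin{equation}\label{eq:key}
r_{i+1}^2\le r_i^2+2h\Big\{\E J(\hat v_i)-J(u)+\frac N{2n}+\varepsilon_2\Big\},\qquad r_0=\|u\|.
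\end{equation}

\emph{Step 3: the mean.} Sum \eqref{eq:key} over $i<n$ and use $r_n^2\ge0$. This gives
\[
\sum_{i<n}\E J(\hat v_i)\ge nI-N/2-n\varepsilon_2.
\]
By \eqref{eq:facts}, $\E J(v_{i+1})\ge\E J(\hat v_i)-h^2\tr(\Lambda^2)/8-\varepsilon_2/n$. Moreover $nh^2\tr(\Lambda^2)=\sum_j(h\mu_j)(T\mu_j)\le N$, because $h\mu_j\le\min\{1,T\mu_j\}$. Since $J(v_0)=0$,
\[
\E\eta_1\ge\sum_{i=1}^n\E J(v_i)-w\varepsilon_0\ge nI-N-wC_T\gamma .
\]
As $n\ge4w/5$, the right side is at least $3nI/4-wI/8\ge0.475\,wI$.

\emph{Step 4: the second moment.} Let $r=\max_{i\le n}r_i$. By concavity,
\[
\E J(\hat v_i)-J(u)\le\ip{\nabla J(u)}{\E y_{i+1}+\E U_i}\le\|u\|r/T+\varepsilon_2 .
\]
Insert this in \eqref{eq:key} and sum. We get $r^2\le\|u\|^2+2\|u\|r+h(N+4n\varepsilon_2)$, where $N+4n\varepsilon_2\le G$. By \eqref{eq:u}, $(r-\|u\|)^2\le5hG$, and so $r\le4\sqrt{hG}$.

Concavity of $z_i$ gives $\eta_1\le wC_T\gamma+\sum_{i=0}^nX_i$, where
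\[
X_i=z_i(u)+\ip{\nabla z_i(u)}{y_i+W_i},\qquad \E[X_i\mid\calF_i]=J(u)+\ip u{y_i+W_i}/T .
\]
Since $\|\Pi^\perp\Lambda\|\le1/T$, we have $\E\ip u{W_i}^2\le h\|u\|^2\le2h^2G\le T^2I^2$. Thus
\[
\|\E[X_i\mid\calF_i]\|_{L^2}\le2I+4\sqrt2\,I+I\le9I.
\]
By \eqref{eq:facts} and \eqref{eq:conseq},
\[
\|X_i\|_{L^2}\le\|\Lambda\|^{1/2}(\|u\|+r)+\sqrt{N/n}\le3\sqrt{IG}=3\sqrt n\,I .
\]
The martingale $\sum_i(X_i-\E[X_i\mid\calF_i])$ therefore has $L^2$ norm at most $3wI$. Altogether, $\|\eta_1^+\|_{L^2}\le(1/8+9+3)wI\le13wI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The ARL bound is Lemma~\ref{lem:arl}. Let the change occur at $k$, and let $t$ be the first index with $(t-1)s\ge k$. The increments $\eta_t,\eta_{t+m},\ldots$ are i.i.d.\ and independent of $\calF_k$. Their law is that of $\eta_1$ under $\bbP_1$. Let $\nu$ be the number of these increments needed for their sum to exceed $b$. Since $S_{t-m}\ge0$, we have $\tau-k\le s+w\nu$.

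Lorden's inequality \cite[Theorem 1]{lorden70} concerns a random walk with i.i.d.\ steps $X$ of positive mean. It states that the expected overshoot of any level $b\ge0$ is at most $\E[(X^+)^2]/\E X$. With Wald's identity and Lemma~\ref{lem:sgd}, it gives
\[
\E\nu\le\frac b{\E_1\eta_1}+\frac{\E_1[(\eta_1^+)^2]}{(\E_1\eta_1)^2}\le\frac{b}{(w-1)I_T-N_T-wC_T\gamma}+750 .
\]
Since $s\le w$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
On the unit ball about $\theta_0$ we have $|c_j|\le2$, and the Hessian of $\varphi$ in $\theta$ is block diagonal with bounded blocks. So \eqref{eq:smooth} holds with $B$ and $L$ independent of $M$. Choose $\Sigma$ with $\tr\Sigma\le5B$. Then $N_T\le10qBT=o(w)$, $C_T\gamma\to0$, $T\gamma\to0$ and $w=o(b)$. By Theorem~\ref{thm:main}, it suffices to prove $\liminf I_T\ge\KL(f_1\|f_0)$. This also ensures \eqref{eq:cond} for large $A$.

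Almost surely, every ball with rational center and radius contains a positive limiting fraction of the points $(\omega_j,\beta_j)$. Fix such an initialization, a continuous $g$, and $\epsilon>0$. By the universal approximation theorem \cite{hornik}, $g$ is uniformly within $\epsilon$ of a finite sum $\sum_la_l\tanh(\ip{\omega_l'}x+\beta_l')$ with distinct $(\omega'_l,\beta'_l)$. Choose disjoint rational balls $V_l$ containing these points. Take them so small that moving each point within its ball changes the sum by at most $\epsilon$, uniformly in $x$.

Let $M_l$ be the number of neurons in $V_l$. Give $u$ the entry $a_l\sqrt M/M_l$ in the $c_j$ coordinate of each neuron in $V_l$, and set its other entries to zero. Then $\sup_x|\ip u{\Phi(x)}-g(x)|\le2\epsilon$, and $\|u\|^2=\sum_la_l^2M/M_l$ stays bounded. By Jensen's inequality,
\[
I_T\ge\E_1g-\log\frac{\E_1e^g+q\,\E_0e^g}{q+1}-4\epsilon-\frac{\|u\|^2}{2T}\longrightarrow\E_1g-\log\E_0e^g-4\epsilon .
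\]
The Donsker--Varadhan formula \cite[Lemma 1.4.3]{dupuis} states that the supremum of $\E_1g-\log\E_0e^g$ over bounded continuous $g$ is $\KL(f_1\|f_0)$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mmd}]
Here $\Lambda=2\Sigma$ and $T\|\Lambda\|\le1$. By \eqref{eq:facts}, $J(v)\ge\ip\delta v/2-\|v\|^2/(8T)$. Hence
\[
I_T\ge I_*:=T\Delta^2/10=b\Delta^2/(20\sigma).
\]
We have $I_*\le1$, because $\Delta^2\le\|\Sigma\|$. Also $N_T\le4T^2\|\Sigma\|_F^2\le b$ and $(w-1)I_*\ge8b$, so \eqref{eq:cond} holds. Theorem~\ref{thm:main} and Lemma~\ref{lem:sgd} give $\WADD\le b/(0.475I_*)+800w$. Finally $w\le162\sigma/\Delta^2$.
\end{proof}

In the last two proofs it is enough to obtain factors $1\pm O(\epsilon)$ with absolute constants, for $\epsilon\le1/10$. Limits are taken as $\Delta\to0$, with the network, $f_0$, $b$ and $\epsilon$ fixed.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
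We combine the block argument of \cite{lai} with a Gaussian prior of the kind used in minimax testing \cite{ingster}.

\emph{Step 1: a prior for the Gaussian problem.} For $T<1/\lambda_1$ put $s_j=T\lambda_j/(1-T\lambda_j)$. Then
\[
2\psi'(T)=\sum_j\lambda_js_j,\qquad D(T):=T\psi'(T)-\psi(T)=\frac12\sum_j\{s_j-\log(1+s_j)\}.
\]
Let $b'=(1-\epsilon)b$. Let $T$ be the largest number in $(0,(1-\epsilon)/\lambda_1]$ with $D(T)\le b'$, and put $\alpha_*=\sqrt{2(b'-D(T))}$. Then $1+s_j\le1/\epsilon$, and $\alpha_*>0$ only if $\lambda_1=(1-\epsilon)/T$.

Let $\alpha$ have law $\pi_0=\calN(\alpha_*e_1,\operatorname{diag}(s_j))$, where $e_1$ is the first coordinate vector. Put $V=\sum_j\lambda_j\alpha_j^2$. Then
\[
\E V=2\psi'(T)+\lambda_1\alpha_*^2\ge(1-\epsilon)\frac{2\{b'+\psi(T)\}}T\ge(1-\epsilon)^2\max\{Q(b),2b/T\}.
\]
Also $\operatorname{Var}V=2\sum_j\lambda_j^2s_j^2+4\lambda_1^2s_1\alpha_*^2\le4\E V/(\epsilon T)$. Hence $\operatorname{Var}V/(\E V)^2=O(1/(\epsilon b))$. Put $\ell=(1-\epsilon)^3Q(b)$. For $b\ge b_0$, Chebyshev's inequality yields a compact set $\mathcal K\subset\{V\ge\ell\}$ with $\pi_0(\mathcal K)\ge1/2$. Let $\pi$ be $\pi_0$ conditioned on $\mathcal K$, so that $\pi\le2\pi_0$.

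Given $\alpha$, let $Y\sim\calN(\alpha,\Id)$. Put $\calL_\pi(Y)=\int e^{\ip\alpha Y-\|\alpha\|^2/2}\pi(d\alpha)$, and define $\calL_{\pi_0}$ likewise. Under $\pi_0$, the vector $Y$ is $\calN(\alpha_*e_1,\operatorname{diag}(1+s_j))$. So $\log\calL_{\pi_0}(Y)$ has mean $D(T)+\alpha_*^2/2=b'$ and variance
\[
\frac12\sum_js_j^2+\alpha_*^2(1+s_1)\le2b'/\epsilon.
\]
Here we used $s-\log(1+s)\ge s^2/\{2(1+s)\}$. Put $c=(1-\epsilon/2)b$. Apply $\pi\le2\pi_0$ both to the likelihood ratio and to the law of $Y$. For $b\ge b_0$ this gives
\begin{equation}\label{eq:gauss}
\bbP_\pi(\log\calL_\pi(Y)\ge c)\le\frac{4b/\epsilon}{(\epsilon b/2-\log2)^2}\le\epsilon .
\end{equation}

\emph{Step 2: embedding.} Let $\phi_j(x)$ be the coordinate of $\bar\Phi(x)$ along the $j$th eigenvector of $\Sigma_0$, divided by $\sqrt{\lambda_j}$. These finitely many functions are bounded. Under $f_0$ they are centered and orthonormal. In this proof let $n=\lfloor\ell/\Delta^2\rfloor$, and put
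\[
f_\alpha=f_0\cdot(1+n^{-1/2}\ip\alpha\phi),\qquad \alpha\in\mathcal K.
\]
For small $\Delta$ these are probability laws. They satisfy $\|f_\alpha-f_0\|_{L^1}=O(\Delta)$ and $\MMD^2(f_\alpha,f_0)=V/n\ge\Delta^2$, so they belong to $\calP_\Delta$.

Let $\calL_n$ be the likelihood ratio of $\bar{\bbP}=\int f_\alpha^{\otimes n}\pi(d\alpha)$ to $f_0^{\otimes n}$. Put $Y_n=n^{-1/2}\sum_{i\le n}\phi(x_i)$. Under $\bar{\bbP}$, Taylor expansion and the law of large numbers give
\[
\sum_{i\le n}\log\frac{f_\alpha}{f_0}(x_i)=\ip\alpha{Y_n}-\|\alpha\|^2/2+o_P(1),
\]
uniformly on $\mathcal K$. By the central limit theorem, $Y_n$ converges in law to $Y$ with prior $\pi$. So $\calL_n$ converges in law to $\calL_\pi(Y)$. By \eqref{eq:gauss}, $\bar{\bbP}(\log\calL_n>c)\le2\epsilon$ for small $\Delta$.

\emph{Step 3: the change time.} Let $\tau\ge1$ satisfy $\E_0\tau\ge A$. By \eqref{eq:Qbounds}, $n/A\le4be^{-b}<1$. There is a multiple $k$ of $n$ with $\bbP_0(\tau>k)>0$ and $\bbP_0(\tau\le k+n\mid\tau>k)\le n/A$. Otherwise we would have $\E_0\tau<n\sum_{j\ge0}(1-n/A)^j=A$.

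Let the change occur at this $k$, with $\alpha\sim\pi$. The next $n$ observations are independent of $\{\tau>k\}$. Splitting according to their likelihood ratio gives
\[
\bbP(\tau\le k+n\mid\tau>k)\le e^cn/A+\bar{\bbP}(\log\calL_n>c)\le4be^{-\epsilon b/2}+2\epsilon\le3\epsilon .
\]
Hence $\sup_{\alpha\in\mathcal K}\WADD\ge(1-3\epsilon)n$, which proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(ii) and (iii)]
Let $T_*$ attain the minimum in \eqref{eq:Q}, and put $\psi_*=\psi(T_*)$. Take $q=m=\lceil1/\epsilon\rceil$, $T=T_*/\kappa$, $\gamma=\Delta^4$ and $H=\kappa\Sigma_0$. Let $w$ be the smallest multiple of $m$ with $n=w-1\ge(1+\epsilon)Q(b)/(\kappa\Delta^2)$. If $2\sqrt b\ge m$, then $s\ge F/\Delta^2$ by \eqref{eq:Qbounds}, and Lemma~\ref{lem:arl} gives $\ARL\ge A$.

For (ii), the step from $v_i$ to $v_{i+1}$ uses $P_{i+1}$ in place of $h$, where
\begin{equation}\label{eq:P}
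P_i=\{h^{-1}\Id-(n-i)H\}^{-1}=h\{\Id-(1-i/n)T_*\Sigma_0\}^{-1}.
\end{equation}
For (iii), take $P_i=h\,\Id$. In both cases $\|P_i\|=O(1/n)$. We show that
\begin{equation}\label{eq:power}
\limsup\bbP_1(\eta_1\le b)\le2\epsilon
\end{equation}
along every sequence $\Delta\to0$, $f_1\in\calP_\Delta$. As in the proof of Theorem~\ref{thm:main}, it follows that $\WADD\le s+w/(1-3\epsilon)$ uniformly on $\calP_\Delta$ for small $\Delta$. This is $(1+O(\epsilon))Q(b)/\Delta^2$, as required.

Put $\chi_i=\nabla z_i(0)$. These vectors are bounded and i.i.d., with mean $a=\kappa\delta$. Since $\|f_1-f_0\|_{L^1}\to0$, we have $a\to0$ and
\[
\operatorname{Cov}\chi_i=\kappa^2\operatorname{Cov}_1\Phi+\frac{q\,\Sigma_0}{(q+1)^2}\to H,\qquad
-\nabla^2J(0)=\frac{q\,(\E_1[\bar\Phi\bar\Phi^\top]+q\Sigma_0)}{(q+1)^2}\to H .
\]
Define $G=Tn\|a\|^2/2$ and $\rho^2=\|a\|^2+1/n$. Then
\[
G\ge(1+\epsilon)(b+\psi_*),\qquad \rho\to0,\qquad n\rho^2=O(G).
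\]

\emph{Step 1: reduction to a linear recursion.} The iterates stay in a fixed bounded set, and $\nabla z_i$ is $B$-Lipschitz. By the linearization in the proof of Lemma~\ref{lem:sgd} and the discrete Gronwall inequality, replacing $g_v$ by $\ip v\Phi$ changes each iterate by $O(\gamma)$. It changes $\eta_1$ by $O(w\gamma)=o(1)$. We make this replacement. Define
\[
\bar v_0=0,\qquad \bar v_{i+1}=\bar v_i+P_{i+1}(\chi_i-H\bar v_i),\qquad
\bar\eta=\sum_{i<n}\Big\{\ip{\bar v_i}{\chi_i}-\frac12\|\bar v_i\|_H^2\Big\}.
\]
By Gronwall's inequality, $\max_i(\|v_i\|+\|\bar v_i\|)=O(\max_i\|\sum_{j<i}P_{j+1}\chi_j\|)$. By Doob's inequality and the fourth-moment bound for sums of bounded independent vectors, this is $O(\rho)$ in $L^4$.

The vector $\omega_i=\nabla z_i(v_i)-\chi_i+Hv_i$ is $O(\|v_i\|)$. Its conditional mean given $\calF_i$ has norm at most $o(1)\|v_i\|+O(\|v_i\|^2)$. We have
\[
v_{i+1}-\bar v_{i+1}=(\Id-P_{i+1}H)(v_i-\bar v_i)+P_{i+1}\omega_i.
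\]
Gronwall's and Doob's inequalities therefore give $\max_i\|v_i-\bar v_i\|=o(\rho)$ in $L^2$.

Similarly, $z_i(v_i)-\ip{v_i}{\chi_i}+\|v_i\|_H^2/2$ is $O(\|v_i\|^2)$, with conditional mean $o(1)\|v_i\|^2+O(\|v_i\|^3)$. Its sum over $i<n$ is thus $o(n\rho^2)$ in $L^1$. Replacing $v_i$ by $\bar v_i$ in $\sum_{i<n}\{\ip{v_i}{\chi_i}-\|v_i\|_H^2/2\}$ costs $o(\rho)(n\|a\|+\sqrt n+n\rho)=o(n\rho^2)$ in $L^1$. The remaining term $z_n(v_n)$ is $O(\rho)$ in $L^1$. We conclude that $\eta_1=\bar\eta+o_P(G)$.

\emph{Step 2: the steps \eqref{eq:P}.} We use the identities of recursive least squares. Since $P_{i+1}^{-1}=P_i^{-1}+H$, we have $\bar v_i=P_i\sum_{j<i}\chi_j$. For $\Psi_i=\bar v_i^\top P_i^{-1}\bar v_i/2$,
\[
\Psi_{i+1}-\Psi_i=\ip{\bar v_i}{\chi_i}-\frac12\|\bar v_i\|_H^2+\frac12\|\chi_i-H\bar v_i\|_{P_{i+1}}^2 .
\]
Summing and using $P_n=h\,\Id$ gives
\[
\bar\eta=\frac h2\Big\|\sum_{i<n}\chi_i\Big\|^2-\frac12\sum_{i<n}\|\chi_i-H\bar v_i\|^2_{P_{i+1}} .
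\]
By the law of large numbers, the last sum converges in probability to
\[
\int_0^1\tr\{T_*\Sigma_0(\Id-yT_*\Sigma_0)^{-1}\}\,dy=2\psi_*+T\tr H.
\]
With $\Xi=n^{-1/2}\sum_{i<n}(\chi_i-a)$, we obtain
\[
\bar\eta=G-\psi_*+T\sqrt n\,\ip a\Xi+\frac T2(\|\Xi\|^2-\tr H)+o_P(1).
\]
The term $T\sqrt n\ip a\Xi$ has second moment at most $(2+o(1))G$, because $T\|H\|<1$. The next term has second moment $T_*^2F^2/2+o(1)\le2\psi_*+o(1)\le 2G+o(1)$. On the other hand, $G-\psi_*-b\ge\epsilon G/2$ and $G\ge b$. Chebyshev's inequality gives
\begin{equation}\label{eq:margin}
\limsup\bbP_1(\bar\eta\le b+\epsilon G/4)\le\frac{C}{\epsilon^2b}\le\epsilon
\end{equation}
for $b\ge b_0$, with $C$ absolute. Together with Step 1, this proves \eqref{eq:power} and hence (ii).

\emph{Step 3: the scalar step.} Suppose $F^2/\lambda_1^2\ge b_0b$. Then $T_*F^2/2\le Q(b)\le4F\sqrt b$, so $\beta:=T_*\lambda_1\le8/\sqrt{b_0}\le1/2$. Keep the notation $\bar v_i,\bar\eta$ for the steps \eqref{eq:P}. For the scalar step write $\bar\eta'$ and
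\[
\bar v_i'=h\sum_{j<i}(\Id-hH)^{i-1-j}\chi_j.
\]
Both $\bar v_i$ and $\bar v_i'$ have the form $d_i=h\sum_{j<i}A_{ij}\chi_j$, with deterministic symmetric matrices $A_{ij}$ that commute with $H$. In both cases $\|A_{ij}-\Id\|\le2\beta$.

Consider any sequence of this form with $\|A_{ij}\|\le c$. Separating mean and variance gives
\[
\sum_{i<n}\E_1\|d_i\|_H^2\le c^2\{2\beta G+T_*^2F^2+o(1)\}\le6c^2G
\]
for small $\Delta$. The sum $\sum_i\ip{d_i}a$ has $L^2$ norm at most $2cG+c\sqrt{2G}\le4cG$. The martingale $\sum_i\ip{d_i}{\chi_i-a}$ has variance at most $6c^2G+o(G)$.

Apply these bounds to $\bar v_i-\bar v_i'$ with $c=4\beta$, and the first bound also to $\bar v_i+\bar v_i'$ with $c=4$. By the Cauchy--Schwarz inequality, $\E_1|\bar\eta-\bar\eta'|\le C\beta G+o(G)$ with $C$ absolute. If $b_0$ is large enough in terms of $\epsilon$, Markov's inequality gives
\[
\limsup\bbP_1(|\bar\eta-\bar\eta'|>\epsilon G/8)\le\epsilon.
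\]
Together with \eqref{eq:margin} and Step 1, this proves \eqref{eq:power} for the scalar step, and hence (iii).
\end{proof}

\end{document}
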